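# Basis-Universal Classifiers With M Bits of Memory Need Only O(M) Compressive Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract**—Guarantees for inference on compressed data usually assume a margin, convex classes or a particular hypothesis class. We prove a guarantee in terms of the memory of the classifier. Take any classifier with $M$ programmable bits and unrestricted fixed circuitry, and any task on unit-norm images with Gaussian pixel noise of relative level $0<\sigma\le1$. The benchmark is the accuracy of this classifier on all $n$ pixels, averaged over the orthonormal basis in which the task is presented. We show that the same classifier can be reprogrammed to work on $m\le n/2$ measurements made by random modulations and permutations, passed through a task-independent random isometry. In every basis, its expected accuracy is at least the benchmark minus $O(\sigma^{-2}\sqrt{M/m})$. This holds even for a single snapshot, in which each pixel is read once. If the memory of the decoder is unrestricted, the basis-averaged loss is $O(\sqrt{M/m})$ at every noise level, including zero. The linear dependence of $m$ on $M$ cannot be improved.

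**Index Terms**—Compressive sensing, embedded inference, random modulations, random permutations, universality, memory, Fisher information.

## I. INTRODUCTION

A vision chip that recognizes objects by itself has two scarce resources: analog-to-digital conversions, and memory for learned coefficients. Benjilali, Guicquero, Jacques and Sicard [1] save both with Compressive Sensing (CS). Their sensor gives each pixel a random sign, permutes each image row at random, and sums the columns. In simulation, one such snapshot is enough for two kinds of Support Vector Machine (SVM) and for a small neural network. They also observe that one snapshot is not a universal embedding, since it confuses some sparse images.

This leaves a basic design question. The memory is fixed at $M$ bits, and the basis in which the useful features lie is not known in advance. Could some other circuit, with access to every pixel, make much better use of those $M$ bits? Comparing with a few known classifiers cannot settle this. We compare with all of them, and find that the answer is no once $m$ is a large enough multiple of $M$.

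### A. Mathematical Concepts Related to Programmable Inference

We write $\mathbb S$ for the unit sphere of $\mathbb R^n$, $|z|$ for the Euclidean norm, and $[z]=z/|z|$, with $[0]$ a fixed unit vector. For a positive semidefinite (PSD) matrix $K$, put $\|z\|_K=(z^\top Kz)^{1/2}$. The vector $g_d$ has law $N(0,I_d/d)$. Total variation distance is denoted by $\mathrm{TV}$, and mutual information is in nats. The letter $C$ denotes absolute constants. Throughout, $M\ge1$ and $n\ge4$.

*Definition 1:* A *task* is the law of a pair $(\alpha,\ell)$, where $\alpha\in\mathbb S$ and $\ell$ is a label from a finite set. In the basis $\Psi\in O(n)$, the observed image is $\Psi\alpha$.

An *architecture* is a measurable map $F(w,z)$ that takes a program $w$, in a standard Borel space, and an input $z\in\mathbb S$, and returns a label.

A *programming rule* assigns a possibly random program $W$ to each basis $\Psi$. Its *cost* is $I(W;\Psi)$ for Haar distributed $\Psi$.

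If programs are words of $M$ bits, every rule has cost at most $M$. The map $F$ may be discontinuous and arbitrarily expensive, and it may be designed for the task. Only what depends on the basis is charged.

*Definition 2:* The *universal accuracy* at noise level $\sigma\ge0$ is
$$\mathrm{acc}_\sigma=\mathbb P\big(F(W,[\Psi\alpha+\sigma g_n])=\ell\big),\tag{1}$$
where $\Psi$ is Haar distributed, and $(W,\Psi)$, $(\alpha,\ell)$ and $g_n$ are independent.

This carries the CS notion of universality over to classifiers. A chip that can be programmed to reach a given accuracy in every basis has at least that universal accuracy.

### B. Inference in the CS Domain

The classical case is a linear classifier with margin $\gamma$. Here $\ell=\pm1$ and $\ell\langle w_0,\alpha\rangle\ge\gamma$ for some unit vector $w_0$. Then $O(\gamma^{-2})$ random measurements give a small constant error [2], [3].

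This case fits Definition 1. The rule $W=(3/\gamma)\Psi w_0+N(0,I_n)$ has cost at most $9/(2\gamma^2)$, and $F(w,z)=\mathrm{sign}\langle w,z\rangle$ has $\mathrm{acc}_0\ge0.99$. So a margin is one way of having a small cost. We show that a small cost is enough, whatever its origin.

### C. Related Prior Works

Compressed learning is well understood for linear and kernel classifiers [2]–[6]. The rare eclipse theorems treat separated convex classes [7], [8]. Reeve and Kabán [9] give general risk bounds in terms of a compressibility function, which must then be estimated for each model. Neural networks on compressed images were studied experimentally in [10]. To our knowledge, no earlier result bounds the number of measurements by the memory of an arbitrary classifier.

The closest statement in spirit is that turnstile streaming algorithms can be replaced by linear sketches [11]. Its model and proof are different. Rotation invariance is used as a hypothesis on learning algorithms in [12]. Our cost is a form of one-way communication from the holder of a concept to the holder of an example, as in [13]. The opposite direction is studied in [14].

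Several ingredients come from elsewhere.

- Composing a function with a random expansion of a normalized short vector is the device of Ghazi, Kamath and Raghavendra [15]. They preserve correlations of fixed functions on Gaussian space, in a dimension exponential in the accuracy parameters.
- Lemma 1 is the usual variance computation for hashing [16].
- Lemma 3 is an entropy form of the Brascamp–Lieb inequality on the orthogonal group. Its heat flow proof follows [17], [18].
- Estimate (9) is a spherical counterpart of the bound in [19] on estimating a correlation with few bits.
- The greedy conditioning in Theorem 2 is the idea of correlation rounding [20].

### D. Contributions

All results concern unit-norm images and use the benchmark (1).

1) **Same architecture, same memory.** For $0<\sigma\le1$ and $m\le n/2$, any architecture with a rule of cost $M$ can be run on the sensor of [1] followed by a random isometry. The expected loss is at most $C\sigma^{-2}\sqrt{M/m}$, in every basis (Theorem 1).

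2) **Any noise level.** If the decoder may use more memory, the loss averaged over the basis is at most $C\sqrt{M/m}$ for all $\sigma\ge0$ (Theorem 2).

3) **Optimality.** Some tasks solved with $M$ bits need $\Omega(M)$ measurements from any sensor chosen independently of the basis (Theorem 3). For $Q$ orthogonal templates of amplitude $\gamma$ in isotropic clutter, with $n\ge Q/\gamma^2$, every architecture needs $\Omega(Q\log Q/\gamma^2)$ bits. A one-vs.-all classifier on one snapshot of suitable width attains this (Theorem 4).

Theorem 1 rests on two facts. First, a noisy classifier of cost $M$ is essentially Lipschitz for a seminorm $\|\cdot\|_J$ with $\mathrm{tr}\,J=O(M/\sigma^4)$ (Lemma 5). Second, after a suitable isometry, the sensor is the identity up to $O(\sqrt{\mathrm{tr}\,J/m})$ in that seminorm (Lemma 2).

## II. CS SCHEME

### A. Mathematical Model

The image has $n=n_rn_c$ pixels. In snapshot $i\le s$, pixel $j$ is multiplied by a sign $\varepsilon_{ij}$ and added to the accumulator $h_i(j)\in\{1,\dots,n_c\}$. On each image row, $h_i$ is a permutation. All signs and permutations are uniform and independent. Stacking the snapshots and dividing by $\sqrt s$ gives the matrix $\Phi\in\mathbb R^{m\times n}$ of [1], with $m=sn_c$.

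Each snapshot has its own pixel noise $\sigma g_n$. The rows of one snapshot have disjoint supports of size $n_r$. Hence the measurements of an image $x$ are
$$y=\Phi x+\sigma g_m,\tag{2}$$
with $g_m$ independent of $\Phi$. For $s=1$, the sensor sees exactly the noisy image that appears in (1).

**Lemma 1:** For all $u,v\in\mathbb R^n$,
$$\mathbb E\langle u,(\Phi^\top\Phi-I)v\rangle^2\le\frac2m|u|^2|v|^2.\tag{3}$$

*Proof:* The inner product equals
$$\frac1s\sum_i\sum_{j<k}\mathbf 1\{h_i(j)=h_i(k)\}\,\varepsilon_{ij}\varepsilon_{ik}\,(u_jv_k+u_kv_j).$$
The terms are orthogonal in $L^2$, and each collision has probability at most $1/n_c$. Finally, $\sum_{j<k}(u_jv_k+u_kv_j)^2\le2|u|^2|v|^2$. ∎

Since $|a-1|\le|a^2-1|$ for $a\ge0$, property (3) implies
$$\mathbb E\big||\Phi x|-1\big|\le\sqrt{2/m}\qquad(x\in\mathbb S).\tag{4}$$

### B. Compressive Re-Embedding

The back-projection $\Phi^\top\Phi x$ estimates each coordinate of $x$ well, but its norm is about $\sqrt{n/m}$. We need equally good estimates from a map that preserves norms. A triangular splitting, as in the Gauss–Seidel method, provides one.

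**Lemma 2:** Let $\Phi$ be any random $m\times n$ matrix satisfying (3), with $2m\le n$. Let $J$ be a fixed PSD matrix. There is a linear isometry $T:\mathbb R^m\to\mathbb R^n$, depending only on $\Phi$ and $J$, such that
$$\mathbb E\,\|T[\Phi x]-x\|_J\le5\sqrt{\mathrm{tr}\,J/m}\qquad\text{for every }x\in\mathbb S.$$

*Proof:* Property (3) does not depend on the orthonormal basis of $\mathbb R^n$. So assume $J=\mathrm{diag}(\lambda_1,\dots,\lambda_n)$ with $\lambda_1\ge\dots\ge\lambda_n\ge\lambda_{n+1}:=0$.

Write $\Phi^\top\Phi-I=L+L^\top$ with $L$ lower triangular, and set $H=I+L$. Then $H+H^\top=I+\Phi^\top\Phi\succeq I$. Therefore each leading $k\times k$ block $H_k$ is invertible, with $\|H_k^{-1}\|\le2$. Put $B=H^{-1}\Phi^\top$. From $\Phi^\top\Phi=HH^\top-LL^\top=H+L^\top$ we obtain
$$BB^\top\preceq I,\qquad B\Phi-I=H^{-1}L^\top.$$

Since $H$ is lower triangular, the first $k$ coordinates of $B\Phi x-x$ are obtained by applying $H_k^{-1}$ to the first $k$ coordinates of $L^\top x$. Moreover,
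$$(L^\top x)_j=\Big\langle e_j,(\Phi^\top\Phi-I)\Big(\tfrac12x_je_j+\sum_{i>j}x_ie_i\Big)\Big\rangle,$$
which has second moment at most $2/m$. Thus $\sum_{j\le k}\mathbb E(B\Phi x-x)_j^2\le8k/m$.

Let $B_1$ consist of the first $m$ rows of $B$. Define $T$ by stacking $B_1$, $(I-B_1^\top B_1)^{1/2}$ and $n-2m$ zero rows. Then $T^\top T=I$. We claim that
$$S_k:=\sum_{j\le k}\mathbb E(T\Phi x-x)_j^2\le8k/m\qquad\text{for all }k\le n.$$
For $k\le m$ this was just shown. For $k>m$, property (3) gives $S_k\le2\mathbb E|\Phi x|^2+2\le8$. Summation by parts now yields
$$\mathbb E\|T\Phi x-x\|_J^2=\sum_k(\lambda_k-\lambda_{k+1})S_k\le8\,\mathrm{tr}\,J/m.$$
Finally, $\|T[\Phi x]-T\Phi x\|_J\le\sqrt{\mathrm{tr}\,J}\,\big||\Phi x|-1\big|$. Apply (4) and $\sqrt8+\sqrt2\le5$. ∎

## III. WHAT A SMALL MEMORY CAN RESOLVE

In this section, $\Psi$ is Haar distributed and $I(W;\Psi)\le M$. For $\alpha\in\mathbb S$, let $p_\alpha$ be the law of $(W,\Psi\alpha)$. This pair is all that an architecture receives. If $\zeta\in\mathbb S$ is random and independent of $(W,\Psi)$, then $(W,\Psi\zeta)$ has law $\mathbb Ep_\zeta$.

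For $c\in\mathbb S$ and $\rho\in[-1,1]$, put
$$p_{c,\rho}=\mathbb E\,p_{\rho c+\sqrt{1-\rho^2}\,\omega},$$
where $\omega$ is uniform on the unit sphere of $c^\perp$.

### A. Information Along One Direction

Write $u\wedge v=uv^\top-vu^\top$. For antisymmetric $X$, let $\partial_Xf(\Psi)=\frac d{dt}f(\Psi e^{tX})|_{t=0}$. The Laplacian $\Delta=\sum_{i<j}\partial_{e_i\wedge e_j}^2$ does not depend on the orthonormal basis $(e_j)$, and it commutes with translations.

Let $R_\tau$ be the diffusion on $SO(n)$ with generator $\Delta/(n-1)$, started at $I$ and independent of $(W,\Psi)$. Let $f_\tau$ be the conditional density of $\Psi R_\tau$ given $W$, with respect to Haar measure. The Fisher information
$$\mathcal I_\tau(X)=\mathbb E_W\int\frac{(\partial_Xf_\tau)^2}{f_\tau}$$
is a nonnegative quadratic form in $X$. De Bruijn's identity (Appendix) gives
$$\int_0^\infty\sum_{i<j}\mathcal I_\tau(e_i\wedge e_j)\,d\tau\le(n-1)M.\tag{5}$$

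**Lemma 3:** In every dimension $n\ge3$, there is a PSD matrix $K$ with $\mathrm{tr}\,K\le2M$ such that $I(W;\Psi\alpha)\le\|\alpha\|_K^2$ for all $\alpha\in\mathbb S$.

*Proof:* Define
$$\|\alpha\|_K^2=\frac1{n-1}\int_0^\infty\sum_j\mathcal I_\tau(\alpha\wedge e_j)\,d\tau.$$
The trace bound follows from (5).

Fix $\alpha\in\mathbb S$. Let $\bar f_\tau$ be the average of $f_\tau$ over right translations by the stabilizer of $\alpha$. This is the conditional density of $\Psi R_\tau\alpha$, lifted to $O(n)$, and it solves the same heat equation.

The functional $\mathcal E(f)=\int\sum_j(\partial_{\alpha\wedge e_j}f)^2/f$ does not depend on the basis $(e_j)$. It is convex and invariant under those translations, so $\mathcal E(\bar f_\tau)\le\mathcal E(f_\tau)$. Taking $e_1=\alpha$ shows that $\mathcal E(\bar f_\tau)$ is the whole Fisher information of $\bar f_\tau$, because its derivatives along $e_i\wedge e_j$ vanish for $i,j>1$.

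The sphere is connected, so the entropy of $\bar f_\tau$ tends to $0$ as $\tau\to\infty$. De Bruijn's identity then gives
$$I(W;\Psi\alpha)=\frac1{n-1}\int_0^\infty\mathbb E_W\mathcal E(\bar f_\tau)\,d\tau\le\|\alpha\|_K^2.\qquad∎$$

### B. Spread Perturbations

A perturbation spread over many more than $M$ directions cannot be told from isotropic noise of the same size. The bound does not depend on that size.

**Lemma 4:** Let $c\in\mathbb S$, $a\ge0$, $b>0$ and $\kappa\ge1/n$. Let $v$ be a random vector such that
$$\mathbb E\langle v,u\rangle^2\le\kappa b^2\quad(u\in\mathbb S),\qquad\mathbb E\big||v|-b\big|\le\sqrt\kappa\,b.\tag{6}$$
Then, with $\rho=a/\sqrt{a^2+b^2}$,
$$\mathbb E\,\mathrm{TV}(p_{[ac+v]},p_{c,\rho})\le C\sqrt{M\kappa}.\tag{7}$$

*Proof:* By scaling, assume $a=\rho$ and $b=r:=\sqrt{1-\rho^2}$.

*Step 1: changing the direction.* Choose measurably $U(x)\in O(n)$ with $U(x)c=x$. Then $\Psi=U(\Psi c)\Psi_1$, where $\Psi_1$ is Haar distributed on $O(c^\perp)$ and independent of $\Psi c$. By the chain rule,
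$$I\big((W,\Psi c);\Psi_1\big)=I(W;\Psi_1\mid\Psi c)\le M.$$
Apply Lemma 3 on $c^\perp$, with $(W,\Psi c)$ as the program. It gives a PSD matrix $K_c$ with $K_cc=0$ and $\mathrm{tr}\,K_c\le2M$.

Let $\omega\perp c$ be a unit vector. By Pinsker's inequality, replacing $\Psi_1\omega$ in $(W,\Psi c,\Psi_1\omega)$ by an independent uniform unit vector of $c^\perp$ changes the law by at most $\|\omega\|_{K_c}/\sqrt2$. Hence, for all $\rho'\in[-1,1]$,
$$\mathrm{TV}\big(p_{\rho'c+\sqrt{1-\rho'^2}\,\omega},\,p_{c,\rho'}\big)\le\|\omega\|_{K_c}/\sqrt2.\tag{8}$$

*Step 2: changing the angle.* We show that
$$\mathrm{TV}(p_{c,\rho'},p_{c,\rho})\le\sqrt M\Big(\frac{|\rho'-\rho|}{1-\rho}+\frac2{\sqrt{n-2}}\Big).\tag{9}$$
Put $\eta=(\rho'-\rho)/(1-\rho)$. We may assume $|\eta|\le1$, since otherwise (9) is trivial.

Draw $W^\circ$ from the conditional law of $W$ given $\Psi c$, using fresh randomness. This is a rule of cost $I(W;\Psi c)\le M$. Its laws satisfy $p^\circ_\beta=p_{c,\langle\beta,c\rangle}$ for every $\beta\in\mathbb S$.

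Fix a unit vector $e\perp c$, and let $\xi$ be uniform on the unit sphere of $\{c,e\}^\perp$. Set
$$c_1=\sqrt\rho\,c+\sqrt{1-\rho}\,e,\qquad c_2=\sqrt{1-\rho}\,c-\sqrt\rho\,e,\qquad\omega=\eta c_2+\sqrt{1-\eta^2}\,\xi.$$
Then $\omega$ is a unit vector orthogonal to $c_1$. The vector $\beta=\sqrt\rho\,c_1+\sqrt{1-\rho}\,\omega$ satisfies $\langle\beta,c\rangle=\rho+\eta(1-\rho)=\rho'$.

Apply (8) to the rule $W^\circ$ at the center $c_1$, and average over $\xi$. Any PSD matrix $K$ of trace at most $2M$ has $\mathbb E\|\omega\|_K^2\le2M(\eta^2+\frac1{n-2})$. Therefore
$$\mathrm{TV}(p_{c,\rho'},p^\circ_{c_1,\sqrt\rho})\le\sqrt M\Big(|\eta|+\frac1{\sqrt{n-2}}\Big).$$
The second law does not depend on $\eta$. Comparing with the case $\eta=0$ proves (9).

*Step 3: combining the two.* Write $v=v_1c+v_\perp$ with $v_\perp\perp c$, and put $\delta=|v_1|+\big||v_\perp|-r\big|$. We claim that
$$\mathrm{TV}(p_{[\rho c+v]},p_{c,\rho})\le\frac{\|v\|_{K_c}}r+\sqrt M\Big(\frac{20\delta}r+\frac2{\sqrt{n-2}}\Big).\tag{10}$$
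This is trivial if $\delta\ge r/4$. Otherwise $|v_\perp|\ge3r/4$, and $[\rho c+v]=\rho'c+r'[v_\perp]$, where the unit vector $(\rho',r')$ is within $2\delta$ of $(\rho,r)$.

If $\rho\le1/2$, then $|\rho'-\rho|\le2\delta\le3r\delta$. If $\rho>1/2$, then $\rho'>0$ and
$$|\rho'-\rho|=\frac{|r'-r|(r+r')}{\rho+\rho'}\le10r\delta.$$
Since $1-\rho\ge r^2/2$, estimates (8) and (9) give (10).

By (6), $\mathbb E\|v\|_{K_c}\le r\sqrt{2M\kappa}$. Also $\delta\le2|v_1|+\big||v|-r\big|$, so $\mathbb E\delta\le3r\sqrt\kappa$. Taking expectations in (10) proves (7). ∎

### C. A Lipschitz Property

The matrix $K_c$ depends on the image. In the presence of noise, a single matrix serves for all images.

**Lemma 5:** Let $0<\sigma\le1$ and $\rho=(1+\sigma^2)^{-1/2}$. There is a PSD matrix $J$ with $\mathrm{tr}\,J\le32M/\sigma^4$ such that, for all $\alpha,\beta\in\mathbb S$,
$$\mathrm{TV}(p_{\alpha,\rho},p_{\beta,\rho})\le\|\alpha-\beta\|_J+C\sigma^{-2}\sqrt{M/n}.$$

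*Proof:* Part of the noise is used to smooth the density. The rest provides a random direction through which $\alpha$ can be rotated into $\beta$.

Put $\tau_0=\frac14\ln(1+\sigma^2)\ge\sigma^2/8$. By (5), there is $\tau\in(0,\tau_0]$ with $\sum_{i<j}\mathcal I_\tau(e_i\wedge e_j)\le(n-1)M/\tau_0$. Define
$$\|u\|_J^2=\frac1{\sigma^2(n-2)}\sum_j\mathcal I_\tau(u\wedge e_j).$$
Then $\mathrm{tr}\,J\le32M/\sigma^4$.

Let $\lambda=\rho e^\tau$. Then $1-\lambda^2\ge1-(1+\sigma^2)^{-1/2}\ge\sigma^2/4$. For a unit vector $e$ orthogonal to $\alpha$ and $\beta$, and $t\in[0,1]$, put
$$a_t=\lambda\big((1-t)\alpha+t\beta\big),\qquad\mu_t=\sqrt{1-|a_t|^2}\ge\sigma/2,\qquad z_t=a_t+\mu_te.$$
With $X=(\beta-\alpha)\wedge e$, differentiation gives $\dot z_t=(\lambda/\mu_t)Xz_t$. Hence $z_1=e^{\theta X}z_0$ for some $0\le\theta\le2/\sigma$.

By right invariance of Haar measure and Cauchy–Schwarz, the total variation distance between the laws of $(W,\Psi R_\tau)$ and $(W,\Psi R_\tau e^{\theta X})$ is at most
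$$\frac\theta2\,\mathbb E_W\int|\partial_Xf_\tau|\le\frac1\sigma\sqrt{\mathcal I_\tau(X)}.$$
Apply both random matrices to $z_0$. Then take $e$ uniform on the unit sphere of an $(n-2)$-dimensional subspace orthogonal to $\alpha$ and $\beta$. The average of $\mathcal I_\tau(X)$ is at most $\sigma^2\|\alpha-\beta\|_J^2$, so
$$\mathrm{TV}(\mathbb Ep_{R_\tau z_0},\mathbb Ep_{R_\tau z_1})\le\|\alpha-\beta\|_J.\tag{11}$$

It remains to compare $\mathbb Ep_{R_\tau z_0}$ with $p_{\alpha,\rho}$. Given $e$, the vector $R_\tau z_0$ has mean $\exp(-\tau)z_0$ and covariance at most $I/(n-1)$ (Appendix). After averaging over $e$, the vector $v=R_\tau z_0-\rho\alpha$ is centered, with covariance at most $2I/(n-2)$.

Let $r^2=1-\rho^2\ge\sigma^2/2$. Since $|\rho\alpha+v|=1$, we have $|v|^2=r^2-2\rho\langle v,\alpha\rangle$. Thus $\big||v|-r\big|\le2|\langle v,\alpha\rangle|/r$. Condition (6) holds with $b=r$ and $\kappa=8/((n-2)r^4)$, and Lemma 4 gives
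$$\mathrm{TV}(\mathbb Ep_{R_\tau z_0},p_{\alpha,\rho})\le C\sigma^{-2}\sqrt{M/n}.$$
The same bound holds for $z_1$ and $\beta$. Combine these with (11). ∎

## IV. INFERENCE WITH ARBITRARY ALGORITHMIC COMPLEXITY

### A. Same Architecture, Same Memory

Let $A$ be uniformly distributed among the $n\times m$ matrices with orthonormal columns, independently of $\Phi$. The compressive chip outputs
$$F(w,A[y]),$$
with $y$ as in (2). Both $\Phi$ and $A$ are drawn once, without knowledge of the architecture, the task or the basis.

**Theorem 1:** Let $0<\sigma\le1$, $s\ge1$ and $m=sn_c\le n/2$. Consider a programming rule of cost at most $M$, and any basis $\Psi_0\in O(n)$.

There is a random program $W'$, generated from $(\Phi,A,\Psi_0)$, that has the same law as $W$ and satisfies $I(W';\Phi,A)\le M$. For every $\alpha\in\mathbb S$, the laws of
$$\big(W',\,A[\Phi\Psi_0\alpha+\sigma g_m]\big)\qquad\text{and}\qquad\big(W,\,[\Psi\alpha+\sigma g_n]\big)$$
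are within $C\sigma^{-2}\sqrt{M/m}$ in total variation.

Consequently, for every task and every architecture, the expected accuracy of the compressive chip in the basis $\Psi_0$ is at least
$$\mathrm{acc}_\sigma-C\sigma^{-2}\sqrt{M/m}.$$

*Proof:* The matrix $\Phi_0=\Phi\Psi_0$ satisfies (3). Take $\rho$ and $J$ from Lemma 5, and take $T$ from Lemma 2 applied to $\Phi_0$ and $J$.

*The new program.* Draw $\Psi'$ uniformly among the orthogonal matrices with $\Psi'T=A$. Let $W'$ be the program that the rule assigns to $\Psi'$.

Given $\Phi$, the pair $(\Psi',A)$ has the same law as a Haar matrix together with its product with $T$. Hence $(W',\Psi')$ is a copy of $(W,\Psi)$ that is independent of $(\Phi,g_m)$. By data processing, $I(W';\Phi,A)\le I(W';\Psi')\le M$.

Put $y=\Phi_0\alpha+\sigma g_m$. Almost surely $A[y]=\Psi'[Ty]$, so the first law in the statement is $\mathbb Ep_{[Ty]}$. By rotation invariance of $g_n$, the second is $\mathbb Ep_{[\alpha+\sigma g_n]}$. We connect them in three steps.

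*Compressed noise acts as isotropic noise.* Condition on $\Phi$ and put $c=T[\Phi_0\alpha]$. Then $Ty=c+v$, where
$$v=(|\Phi_0\alpha|-1)c+\sigma Tg_m.$$
Since $\mathbb E\big||g_m|-1\big|\le\sqrt{2/m}$, condition (6) holds with $b=\sigma$ and
$$\sqrt\kappa=\sigma^{-1}\big||\Phi_0\alpha|-1\big|+\sqrt{2/m}.$$
Apply Lemma 4 with $a=1$, and average over $\Phi$ using (4). This gives
$$\mathbb E\,\mathrm{TV}(p_{[Ty]},p_{c,\rho})\le C\sigma^{-1}\sqrt{M/m}.$$

*The center can be moved back to $\alpha$.* By Lemmas 5 and 2,
$$\mathbb E\,\mathrm{TV}(p_{c,\rho},p_{\alpha,\rho})\le5\sqrt{\mathrm{tr}\,J/m}+C\sigma^{-2}\sqrt{M/n}\le C\sigma^{-2}\sqrt{M/m}.$$

*The result is close to the uncompressed law.* Lemma 4, with center $\alpha$, $v=\sigma g_n$ and $\kappa=2/n$, gives
$$\mathbb E\,\mathrm{TV}(p_{[\alpha+\sigma g_n]},p_{\alpha,\rho})\le C\sqrt{M/n}.$$

The triangle inequality and convexity of $\mathrm{TV}$ prove the bound on the laws. The program $W'$ does not depend on $\alpha$. So we may apply $F$ and average over the task. ∎

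When programs have $M$ bits, the theorem can be stated without rules.

**Corollary 1:** Let $F$ have programs in $\{0,1\}^M$, and let $0<\sigma\le1$ and $C\sigma^{-4}\epsilon^{-2}M\le m\le n/2$. For every task and every basis $\Psi_0$,
$$\mathbb E_{\Phi,A}\max_w\mathbb P\big(F(w,A[\Phi\Psi_0\alpha+\sigma g_m])=\ell\big)\ \ge\ \mathbb E_\Psi\max_w\mathbb P\big(F(w,[\Psi\alpha+\sigma g_n])=\ell\big)-\epsilon,$$
where the probabilities are over $(\alpha,\ell)$ and the noise.

*Proof:* Apply Theorem 1 to the rule that selects the first best program in each basis. ∎

The case $s=1$ is included. It does not contradict the example in [1], whose two confused images are chosen after $\Phi$ is known.

The proof also covers two features of practical sensors.

- *Simpler permutations.* Lemma 1 only needs collision probabilities of at most $1/n_c$. If $n_c$ is a power of two, each row may therefore XOR its column addresses with an independent uniform word. This is a full-width butterfly network with one control bit per layer.
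- *Quantization.* An ideal subtractively dithered quantizer adds independent uniform errors to (2). The total noise has independent centered entries of kurtosis at most $3$, so the check of (6) is unchanged. Theorem 1 then holds with $\sigma^2$ equal to the total noise energy, provided this is at most $1$.

### B. Arbitrary Noise Level

The factor $\sigma^{-2}$ disappears if the decoder need not keep the same circuit and memory.

**Theorem 2:** Let $\Phi$ be any fixed $m\times n$ matrix of rank $m$, such as any realization of one snapshot. Let $\Psi$ be Haar distributed. For every architecture with a rule of cost at most $M$, there is a randomized decoder with the following property. Given $\Phi\Psi$ and $\Phi(\Psi\alpha+\sigma g_n)$, it has accuracy at least
$$\mathrm{acc}_\sigma-C\sqrt{M/m}$$
for every task and every $\sigma\ge0$. No bound is claimed on its memory.

*Proof:* We may assume $m\ge16$. Let $G$ be an $m\times n$ matrix with independent $N(0,1/m)$ entries. We first construct from $(G,G\alpha)$ a vector $\zeta\in\mathbb S$ such that
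$$\mathbb E\,\mathrm{TV}(p_\zeta,p_\alpha)\le C\sqrt{M/m}\qquad\text{for every }\alpha\in\mathbb S.\tag{12}$$

*A subspace.* Put $t_0=\lfloor m/4\rfloor$ and start from $V=\{0\}$. While some unit vector $e\perp V$ satisfies $I(W;\Psi e\mid\Psi|_V)>M/t_0$, add $e$ to $V$. By the chain rule, this stops with $t:=\dim V<t_0$.

Write $\alpha=a+re$, with $a\in V$, $r\ge0$ and $e$ a unit vector in $V^\perp$. Let $\xi$ be uniform on the unit sphere of $V^\perp$. Pinsker's inequality gives
$$\mathrm{TV}(p_\alpha,\mathbb Ep_{a+r\xi})\le\sqrt{M/(2t_0)}.\tag{13}$$

*The estimate.* Let $\hat a\in V$ minimize $|G\alpha-G\hat a|$. Put
$$\theta=\frac t{m-t-1}<1,\qquad\hat r=\sqrt{\frac{(1-\theta)m}{m-t}}\,|G\alpha-G\hat a|,\qquad\zeta=[\hat a+\hat r\xi].$$
If $r=0$, then $\zeta=\alpha$. Assume $r>0$.

The vector $Ge$ is independent of $G|_V$. By the least squares facts in the Appendix, $\hat a=a+ru$, where $u$ is rotation invariant in $V$, $\mathbb E|u|^2=\theta$ and $\mathrm{Var}\,|u|^2\le C/m$. Also, $\hat r^2/r^2$ has the law of $(1-\theta)\chi^2_{m-t}/(m-t)$.

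Let $v=ru+\hat r\xi$, so that $\zeta=[a+v]$. Then $|v|^2/r^2$ has mean $1$ and variance at most $C/m$. Moreover,
$$\mathbb E\,vv^\top\preceq r^2\Big(\frac1{m-t-1}+\frac1{n-t}\Big)I.$$
So both $v$ and $r\xi$ satisfy (6) with $b=r$ and $\kappa=C/m$. By Lemma 4, both $p_\zeta$ and $p_{a+r\xi}$ are on average within $C\sqrt{M/m}$ of $p_{[a],|a|}$. With (13), this proves (12).

*The decoder.* The row spaces of $\Phi\Psi$ and of $G$ are both uniformly distributed. The decoder draws $G$ conditionally on having the same row space as $\Phi\Psi$. From its input it can then compute $Gz$, where $z=\alpha+\sigma\Psi^\top g_n$ is independent of $(\Psi,G)$.

The vector $\zeta$ is unchanged when the measurements are multiplied by a positive number. Hence (12) applies with $[z]$ in place of $\alpha$. The decoder draws an independent copy $(W^*,\Psi^*)$ of $(W,\Psi)$ and outputs $F(W^*,\Psi^*\zeta)$. With $[z]$ in place of $\zeta$, its accuracy would be exactly $\mathrm{acc}_\sigma$. ∎

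## V. OPTIMALITY

We use the following consequence of the law of large numbers. If $\psi$ is uniform on $\mathbb S$ and $k_0\le k\le n$, for an absolute constant $k_0$, then
$$\mathbb P\Big(\sum_{j\le k}|\psi_j|\ge\frac k{2\sqrt n}\Big)\ge0.95.\tag{14}$$
Indeed, $\psi$ has the law of $[g_n]$, and $\sqrt{2/\pi}>1/2$.

### A. Number of Measurements

**Theorem 3:** For all integers $n\ge M\ge\max(k_0,256)$, there are a two-class task and an $M$-bit architecture with $\mathrm{acc}_\sigma\ge0.9$ for all $\sigma\le1$.

On this task, let $\Phi$ be any $m\times n$ matrix chosen independently of the Haar basis $\Psi$ and of the image. Every decoder that is given $\Phi$, $\Psi$ and $\Phi\Psi\alpha$ has accuracy at most $\frac12+8\sqrt{m/M}$.

*Proof:* Let $\ell$ be a uniform sign and $\gamma=16/\sqrt M$. Put $z=\ell\gamma e_1+g'$ and $\alpha=[z]$, where $g'$ is an independent copy of $g_n$. Store $W_j=\mathrm{sign}\,\Psi_{j1}$ for $j\le M$, and let $F(w,x)=\mathrm{sign}\sum_{j\le M}w_jx_j$.

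The input is a positive multiple of $\Psi z+\sigma|z|g_n$. So the output is the sign of $\ell\gamma\sum_{j\le M}|\Psi_{j1}|+N$, where $\mathbb EN^2\le3M/n$. By (14) and Chebyshev's inequality, the error probability is at most $0.05+12/(\gamma^2M)<0.1$.

For the second claim, condition on $\Phi$ and $\Psi$. Let $P$ be the projection onto the row space of $\Phi\Psi$. The measurements are a function of $Pz$ and $|(I-P)z|$. The latter is independent of $(\ell,Pz)$, so it carries no information about the label.

The two conditional laws of $Pz$ are $N(\pm\gamma Pe_1,P/n)$. By Pinsker's inequality, their total variation distance is at most $\gamma\sqrt n\,|Pe_1|$. Since $\mathbb E|Pe_1|^2\le m/n$, the accuracy is at most $\frac12+\frac12\gamma\sqrt m$. ∎

The same example shows why the benchmark must be universal. Take $n\ge256$, $\Psi=I$ and $\gamma=16/\sqrt n$. The sign of the first pixel has accuracy above $0.9$ and uses no memory. One snapshot has $|Pe_1|^2=m/n$, so any decoder based on it has accuracy at most $\frac12+8\sqrt{m/n}$.

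### B. Memory of the One-vs.-All Classifier

Let $Q\ge2$, $0<\gamma<1$ and $n\ge Q/\gamma^2$. In the *template task*, $\ell$ is uniform on $\{1,\dots,Q\}$ and
$$\alpha=\gamma e_\ell+\sqrt{1-\gamma^2}\,\xi,$$
where $\xi$ is an independent uniform unit vector orthogonal to $e_1,\dots,e_Q$.

**Theorem 4:** Let $0\le\sigma\le1$. On the template task, any architecture and rule of cost at most $M$ with $\mathrm{acc}_\sigma\ge0.9$ satisfy
$$M\ge\frac{Q\ln Q}{5\gamma^2}.$$
Conversely, one snapshot with $m=n_c\ge C\gamma^{-2}\ln Q$, followed by a one-vs.-all linear classifier with $mQ$ one-bit weights, has universal accuracy at least $0.9$.

*Proof:* The largest eigenvalue of $\mathbb E\alpha\alpha^\top$ is $\gamma^2/Q$. Let $\nu$ be the product of the law of $W$ and the uniform law on $\mathbb S$. For fixed $\alpha$, Lemma 3 says that $\mathrm{KL}(p_\alpha\|\nu)\le\|\alpha\|_K^2$. Therefore
$$I\big(\ell;W,[\Psi\alpha+\sigma g_n]\big)\le I(\alpha;W,\Psi\alpha)\le\mathbb E\,\mathrm{KL}(p_\alpha\|\nu)\le2M\gamma^2/Q.$$
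By Fano's inequality, the left side is at least $0.9\ln Q-0.33\ge0.4\ln Q$. This gives the lower bound.

For the converse, fix $\Phi$ and store $w_q=\mathrm{sign}(\Phi\Psi e_q)$. Select the class with the largest score
$$\langle w_q,y\rangle=\alpha_q\|\Phi\Psi e_q\|_1+\langle\Phi^\top w_q,\Psi(\alpha-\alpha_qe_q)\rangle+\sigma\langle w_q,g_m\rangle.$$
The first term is zero for $q\ne\ell$. Since $\Phi\Phi^\top=(n/m)I$, estimate (14) shows that for $q=\ell$ it is at least $\gamma\sqrt m/2$, with probability at least $0.95$.

Also $|\Phi^\top w_q|^2=n$. Given $\alpha$ and $\Psi e_q$, the vector $\Psi(\alpha-\alpha_qe_q)$ is uniform on a sphere of radius at most $1$ in a space of dimension $n-1$. Hence each of the last two terms exceeds $u$ in absolute value with probability at most $2e^{-u^2/4}$. By a union bound, all $2Q$ of them are below $\gamma\sqrt m/8$ in absolute value, with probability at least $0.95$. The correct class then has the largest score. ∎

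For $n_c$ of order $\gamma^{-2}\ln Q$, the one-vs.-all design of [1] thus has the optimal order of memory on this task, among all architectures.

## VI. DISCUSSION AND CONCLUSION

At a fixed noise level and accuracy loss, a basis-universal classifier with $M$ bits of memory needs only $O(M)$ measurements, and some need that many. One snapshot of random modulations and permutations, with enough columns, supplies them in every basis.

The results have three limits.

1) The benchmark is averaged over bases. Circuits that exploit the pixel basis can do better, as shown after Theorem 3.

2) Only programmable memory is counted. The isometry $A$ is dense, and we do not bound the time or the number of examples needed to find the new program.

3) The constants are not optimized, so the bounds give no numerical guarantee at VGA size.

We do not know whether the factor $\sigma^{-2}$ in Theorem 1 can be reduced, or whether the rate $\sqrt{M/m}$ is sharp when $m\gg M$.

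## APPENDIX

*Information inequalities* [21]. Pinsker's inequality is $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$. For any law $\nu$, $I(X;Y)\le\mathbb E\,\mathrm{KL}(P_{Y|X}\|\nu)$. Fano's inequality says that if a uniform label in $\{1,\dots,Q\}$ is predicted from $Y$ with error at most $\delta\le1/2$, then $I(\ell;Y)\ge(1-\delta)\ln Q-h(\delta)$. Here $h$ is the binary entropy.

*De Bruijn's identity* [22]. Let $f_\tau$ be probability densities on a compact Riemannian manifold with normalized volume. Suppose that $\partial_\tau f_\tau=\Delta f_\tau/(n-1)$ and that $f_0$ has finite entropy. Then
$$\int f_0\ln f_0-\int f_t\ln f_t=\frac1{n-1}\int_0^t\!\int\frac{|\nabla f_\tau|^2}{f_\tau}\,d\tau.$$
Components on which $f_0$ vanishes are omitted. In Section III, $\mathbb E_W\int f_0\ln f_0=I(W;\Psi)$ and $\int f_t\ln f_t\ge0$, which gives (5).

*The sphere.* If $\psi$ is a uniform unit vector in $\mathbb R^d$, then $\mathbb P(|\psi_1|>u)\le2e^{-du^2/2}$.

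For $z\in\mathbb S$, the process $R_\tau z$ is Brownian motion on $\mathbb S$. The function $Z(x)=\langle x,z\rangle$ satisfies $\Delta Z=-(n-1)Z$ and $\Delta Z^2=2-2nZ^2$. Hence $\mathbb EZ(R_\tau z)=e^{-\tau}$ and $\mathbb EZ(R_\tau z)^2\le e^{-2\tau}+1/n$. The law of $R_\tau z$ is invariant under the stabilizer of $z$. So its mean is $e^{-\tau}z$, and its covariance is at most $I/(n-1)$.

*Gaussian least squares* [23]. Let $G_1\in\mathbb R^{m\times t}$ and $h\in\mathbb R^m$ have independent $N(0,1/m)$ entries, with $t\le m-4$. Let $u$ minimize $|h-G_1u|$. Then $u$ is rotation invariant, and $m|h-G_1u|^2$ has law $\chi^2_{m-t}$. The variable $|u|^2$ has the law of a ratio $\chi^2_t/\chi^2_{m-t+1}$ of independent variables. In particular,
$$\mathbb E|u|^2=\frac t{m-t-1},\qquad\mathrm{Var}\,|u|^2=\frac{2t(m-1)}{(m-t-1)^2(m-t-3)}.$$

## REFERENCES

[1] W. Benjilali, W. Guicquero, L. Jacques, and G. Sicard, "Hardware-compliant compressive image sensor architecture based on random modulations and permutations for embedded inference," *IEEE Trans. Circuits Syst. I*, 2020, doi: 10.1109/TCSI.2020.2971565.

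[2] R. I. Arriaga and S. Vempala, "An algorithmic theory of learning: Robust concepts and random projection," *Mach. Learn.*, vol. 63, 2006.

[3] M.-F. Balcan, A. Blum, and S. Vempala, "Kernels as features: On kernels, margins, and low-dimensional mappings," *Mach. Learn.*, vol. 65, 2006.

[4] R. Calderbank, S. Jafarpour, and R. Schapire, "Compressed learning: Universal sparse dimensionality reduction and learning in the measurement domain," Tech. Rep., 2009.

[5] A. Kabán and R. J. Durrant, "Structure-aware error bounds for linear classification with the zero-one loss," 2017, arXiv:1709.09782.

[6] P. McVay, T. Liu, and K. Narayanan, "On linear separability under linear compression with applications to hard support vector machine," 2022, arXiv:2202.01118.

[7] A. S. Bandeira, D. G. Mixon, and B. Recht, "Compressive classification and the rare eclipse problem," 2014, arXiv:1404.3203.

[8] V. Cambareri, C. Xu, and L. Jacques, "The rare eclipse problem on tiles: Quantised embeddings of disjoint convex sets," in *Proc. SampTA*, 2017.

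[9] H. W. J. Reeve and A. Kabán, "Statistical optimality conditions for compressive ensembles," 2021, arXiv:2106.01092.

[10] A. Adler, M. Elad, and M. Zibulevsky, "Compressed learning: A deep neural network approach," 2016, arXiv:1610.09615.

[11] Y. Li, H. L. Nguyen, and D. P. Woodruff, "Turnstile streaming algorithms might as well be linear sketches," in *Proc. STOC*, 2014.

[12] A. Y. Ng, "Feature selection, L1 vs. L2 regularization, and rotational invariance," in *Proc. ICML*, 2004.

[13] V. Feldman and D. Xiao, "Sample complexity bounds on differentially private learning via communication complexity," *SIAM J. Comput.*, vol. 44, 2015.

[14] L. Hu, A. Jayant, P. Li, P. Okoroafor, and A. Shetty, "Communication complexity of universal features," 2026, arXiv:2610.27402.

[15] B. Ghazi, P. Kamath, and P. Raghavendra, "Dimension reduction for polynomials over Gaussian space and applications," 2017, arXiv:1708.03808.

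[16] M. Charikar, K. Chen, and M. Farach-Colton, "Finding frequent items in data streams," in *Proc. ICALP*, 2002.

[17] E. A. Carlen, E. H. Lieb, and M. Loss, "A sharp analog of Young's inequality on $S^N$ and related entropy inequalities," *J. Geom. Anal.*, vol. 14, 2004.

[18] F. Barthe, D. Cordero-Erausquin, M. Ledoux, and B. Maurey, "Correlation and Brascamp–Lieb inequalities for Markov semigroups," 2009, arXiv:0907.2858.

[19] U. Hadar, J. Liu, Y. Polyanskiy, and O. Shayevitz, "Communication complexity of estimating correlations," in *Proc. STOC*, 2019.

[20] P. Raghavendra and N. Tan, "Approximating CSPs with global cardinality constraints using SDP hierarchies," in *Proc. SODA*, 2012.

[21] T. M. Cover and J. A. Thomas, *Elements of Information Theory*, 2nd ed. Wiley, 2006.

[22] D. Bakry, I. Gentil, and M. Ledoux, *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.

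[23] R. J. Muirhead, *Aspects of Multivariate Statistical Theory*. Wiley, 1982.
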